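# Lower Bounds for Vehicle Routing on Trees with Several Distance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distance constrained vehicle routing on a tree that carries $k$ length functions. The goal is to cover all vertices with the fewest tours from a depot, where each of the $k$ lengths of a tour is at most $D$. For $k=1$, Nagarajan and Ravi gave a 2-approximation algorithm and a constant bound on the integrality gap of the set-covering LP. Their arguments extend to a ratio of $2k$ and a gap of $O(k)$. On stars the problem is vector bin packing, where a ratio of $O(\log k)$ is achievable for every fixed $k$.

We show that on general trees the linear dependence on $k$ is essentially unavoidable. The integrality gap is $\Theta(\min\{k,\log (kD)\})$, and so it is $\Theta(k)$ when $D$ is unrestricted. If the integral tours may exceed the bound by a factor $1+\epsilon$, for $0<\epsilon\le 1/2$, the gap is $\Theta(\min\{k,\log(k/\epsilon)\})$. We also prove that for every sufficiently large constant $k$, with lengths given in binary, the problem is hard to approximate within a factor $\Omega(k/\log^2 k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To our knowledge, the best previous lower bounds for fixed $k$ were $\Omega(\log k)$.

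**Keywords:** Vehicle Routing, Vector Bin Packing, Integrality Gaps, Hardness of Approximation.

## 1 Introduction

### 1.1 Motivation

A vehicle route is often limited by several quantities that accumulate along it, such as driving time, energy and tolls. These need not be proportional to one another. The same structure arises when virtual machines that share components hierarchically are placed on servers with several resources.

Nagarajan and Ravi [1] showed that the *distance constrained vehicle routing problem* (DVRP) is well behaved on trees. It has a 2-approximation algorithm, and its set-covering relaxation has a constant integrality gap. They also showed that a capacity constraint adds at most 2 to the approximation ratio. As we note in Section 2, their tree algorithm accepts any number of distance constraints at this price of 2 per constraint.

There is good reason to expect a much lower price. For vector bin packing, guarantees linear in the dimension were improved to logarithmic ones by rounding the same set-covering LP [2, 3]. In this paper, we show that no such improvement is possible for DVRP on trees.

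### 1.2 Problem formulation

An instance of *$k$-DVRP on trees* consists of a tree $T=(V,E)$ on $n\ge2$ vertices, a depot $r\in V$, length functions $d_1,\dots,d_k:E\to\mathbb Z_{\ge0}$, and an integer $D\ge2$. We seek the smallest collection of tours from $r$ that covers $V$, where every tour has $d_i$-length at most $D$ for every $i$. We refer to the indices $i$ as *constraints*. A capacity constraint with unsplittable demands is the special case of a length function supported on pendant edges.

We root $T$ at $r$, and call a subtree containing $r$ an *$r$-tree*. A shortest tour of an $r$-tree uses each of its edges twice. So we set $B=\lfloor D/2\rfloor$, and call an $r$-tree $\tau$ *feasible* if $d_i(\tau)\le B$ for all $i$. We assume that the root path of every vertex is feasible. The set-covering relaxation is the following.

$$
(\mathcal{LP})\qquad
\begin{array}{ll}
\min\ \sum_\tau x_\tau & \\
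\sum_{\tau: v\in\tau}x_\tau\ge 1 & \forall v\in V\setminus\{r\}\\
x_\tau\ge0 & \forall \tau:\text{ feasible $r$-tree}
\end{array}
$$

We write $OPT$ and $LP$ for the integral and fractional optima; both are at least 1. We write $OPT_\epsilon$ for the integral optimum when $D$ is replaced by $(1+\epsilon)D$. The symbol $\log$ denotes the logarithm to base 2.

### 1.3 Our Results

We first record the upper bounds that follow from known techniques (Section 2). These are a $2k$-approximation algorithm, an integrality gap of $O(\min\{k,\log(kD)\})$, and the bicriteria bound $OPT_\epsilon=O(\log(k/\epsilon))\cdot LP$.

Our first main result is a family of trees with integrality gap more than $k/64$, for every power of two $k\ge4$ (Section 3). In these instances both $n$ and $D$ are $2^{O(k)}$. It follows that the worst-case integrality gap is $\Theta(\min\{k,\log(kD)\})$. It also follows that the worst-case value of $OPT_\epsilon/LP$ is $\Theta(\min\{k,\log(k/\epsilon)\})$ for $0<\epsilon\le1/2$. Thus, given enough constraints, the factors $\log n$, $\log D$ and $\log\frac1\epsilon$ that appear in [1] for general metrics are all necessary relative to the LP, even on trees.

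Our second main result applies to all efficient algorithms (Section 4). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently large constant $k$, every polynomial time algorithm has approximation ratio $\Omega(k/\log^2k)$. So the ratio $2k$ can be improved by a factor of at most $O(\log^2k)$, even if the exponent of the running time depends on $k$.

Both constructions use the following effect. A long edge can consume almost the entire budget of one constraint. The tour is then barred from every customer, in any branch, that needs slightly more of that budget than remains. We arrange that a tour can branch only by giving up some constraints in this way. The higher it branches, the more locations it can reach, but the less useful it is at each of them.

Finally, we observe that one distance constraint and $k$ *capacity* constraints have a gap of only $O(\log k)$ on trees (Section 5). So the linear loss is specific to distance constraints.

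**Remark:** Our lower bounds concern the growth with $k$, and they say nothing new about $k=1$ or $k=2$. The hardness result uses a randomized reduction and lengths written in binary. It does not exclude better pseudo-polynomial algorithms.

### 1.4 Related Work

For a single constraint on general metrics, Friggstad and Swamy [4] improved the $O(\log D)$ approximation ratio and integrality gap of [1] to $O(\log D/\log\log D)$. On trees, Dufay et al. [5] obtained a ratio of about $1.691$ in time polynomial in $n$ and $D$, and Becker and Paul [6] gave a $(1,1+\epsilon)$ bicriteria algorithm. As noted in [5], the tree case is equivalent to the virtual machine packing problem of Sindelar et al. [7]. Unrooted tree covers under several weight functions were considered by Gorain et al. [8].

On a star centered at the depot, $k$-DVRP is $k$-dimensional vector bin packing. For fixed $k$, Chekuri and Khanna [2] gave an $O(\log k)$-approximation algorithm, and Bansal et al. [3] obtained an asymptotic ratio arbitrarily close to $1+\ln k$. Sandeep [9] proved that a ratio of $\Omega(\log k)$ is necessary unless $\mathrm P=\mathrm{NP}$. This is the closest earlier lower bound that we know of. When $k$ is part of the input, graph coloring gives a hardness of $k^{1-\epsilon}$ (see [2, 9]). That reduction needs $k$ to grow polynomially with the instance, and it does not give a polynomial integrality gap for $(\mathcal{LP})$.

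Our reduction starts from Chan's theorem on constraint satisfaction [10]. It reduces degrees by random sampling, an idea due to Trevisan [11]; see also Lee and Manurangsi [12]. We also use two standard devices. One is to provide an element that avoids each small collection of sets, as in lower bounds for set cover. The other is to test equality of two numbers with two opposite packing constraints.

## 2 Upper bounds on tree metrics

The arguments in this section adapt those of [1] and [3]. We include them to show that our lower bounds have the right order. For a single length function, a *heavy cluster* is a connected set of vertices that lies in no feasible $r$-tree.

**Lemma 1 ([1], Lemmas 2 and 7)** *If a tree instance with one constraint has $c$ disjoint heavy clusters, then $OPT\ge c+1$ and $LP\ge c/10$.*

**Theorem 2** *There is a $2k$-approximation algorithm for $k$-DVRP on trees. Moreover, $OPT\le\min\{21k,\ 1+\ln(kD)\}\cdot LP$.*

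**Proof:** Make the tree binary using edges of length zero, and proceed as in algorithm *minTVR* of [1]. While the remaining tree is infeasible, take a deepest vertex $v$ whose remaining subtree lies in no feasible $r$-tree. Cover this subtree with one feasible $r$-tree per child of $v$, and delete it. One more $r$-tree covers what is left at the end.

If there are $c$ iterations, at most $2c+1$ trees are used. Each deleted subtree violates some constraint, so at least $c/k$ of them are heavy clusters for the same $d_i$. Applying Lemma 1 to $d_i$ alone gives $OPT\ge c/k+1$ and $LP\ge c/(10k)$. Hence $2c+1\le 2k\cdot OPT$ and $2c+1\le 21k\cdot LP$.

For the last bound, contract every edge whose $k$ lengths are all zero. A feasible $r$-tree now has at most $kD$ vertices other than $r$. A set cover instance whose sets have size at most $s$ has integrality gap at most $1+\ln s$ [13]. ■

**Theorem 3** *For $k$-DVRP on trees and $0<\epsilon\le1$, we have $OPT_\epsilon\le(4+\ln\frac k\epsilon)\cdot LP$.*

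**Proof:** Let $x$ be an optimal fractional solution, and define the *weight* $w=\sum_i d_i$. Every edge lies in trees of total $x$-value at least 1, so $w(T)\le kB\cdot LP$. Pick each $\tau$ independently with probability $\min\{1,x_\tau\ln\frac k\epsilon\}$, and also pick the trivial tree $\{r\}$. Let $U$ be the set of edges that lie in no picked tree. An edge belongs to $U$ with probability at most $\epsilon/k$, so $\mathbb E[w(U)]\le\epsilon B\cdot LP$.

Consider a component $C$ of $U$. If $w(C)>\epsilon B$, cut an Euler tour of $C$ into at most $\lceil 2w(C)/(\epsilon B)\rceil\le 3w(C)/(\epsilon B)$ walks of weight at most $\epsilon B$, dropping the edges between consecutive walks. Join each walk to $r$ by the root path of its first vertex.

If $w(C)\le\epsilon B$, assign $C$ to a picked tree that contains its highest vertex. Group the components assigned to each $\tau$ into bundles of weight at most $\epsilon B$, so that all but at most one bundle have weight above $\epsilon B/2$. Use one copy of $\tau$ per bundle, and at least one copy in any case.

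The resulting $r$-trees cover $V$ and have all lengths at most $(1+\epsilon)B$. Their number exceeds the number of picked trees by at most $3w(U)/(\epsilon B)$. So its expectation is at most $LP\cdot\ln\frac k\epsilon+1+3\,LP$. ■

## 3 Integrality gaps

### 3.1 The construction

Let $k=2^{h+1}$ with $h\ge1$. We halve the set of constraints repeatedly. The whole set is the *block* of depth 0, and each block of depth $\ell\le h$ is split into two equal *halves*, which are blocks of depth $\ell+1$. A block of depth $\ell$ has $k/2^\ell$ elements. The tree is built as follows.

1. **Trunk.** The depot is given the block of depth 0. For $\ell=1,\dots,h$, a vertex at depth $\ell-1$ with block $K$ has one child for every $i\in K$. This child is given the half of $K$ that does *not* contain $i$. We say that the edge to this child *reserves $i$ at level $\ell$*.

   The vertices at depth $h$ are called *hubs*. Their number is $N=\prod_{\ell=1}^h k/2^{\ell-1}$. For a given hub, let $i_1,\dots,i_h$ be the constraints reserved on its root path, and let $K_0\supset\dots\supset K_h$ be the blocks on this path. Set $H_\ell=K_{\ell-1}\setminus K_\ell$, so that $i_\ell\in H_\ell$.

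2. **Customers.** A *customer* of a hub is a sequence $(R_1,\dots,R_h)$ with
$$R_\ell\subseteq K_{\ell-1}\setminus\{i_\ell\}\ \text{ for all }\ell,\qquad \sum_{\ell=1}^h2^\ell|R_\ell|\le\frac k8. \tag{1}$$
Below the hub we create one vertex for each distinct suffix $(R_\ell,\dots,R_h)$ of its customers. The parent of this vertex is $(R_{\ell+1},\dots,R_h)$, where the empty suffix is the hub itself. We say that the edge between them *probes* each $i\in R_\ell$ *at level $\ell$*. The customers are the leaves of the tree.

3. **Lengths.** Let $M_\ell=2^{h+4k/2^\ell}$. Define $a_1=1$ and $a_{\ell+1}=(1+M_\ell)a_\ell$, and set $B=a_{h+1}$ and $D=2B$. An edge that reserves $i$ at level $\ell$ has $d_i$-length $B-a_\ell+1$. An edge that probes $i$ at level $\ell$ has $d_i$-length $a_\ell$. All other lengths are zero.

A hub has at most $\prod_{j\ge\ell}2^{|K_{j-1}|}\le2^{4k/2^\ell}$ suffixes that start at index $\ell$. Since $h(h+1)\le k$, we have $N\le k^h\le2^k$. Therefore
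$$n\le(2h+1)\,2^{k}\,2^{2k}\le2^{4k},\qquad \log B\le h(h+1)+4k\le5k .$$

**Claim 4**

*(a) No feasible $r$-tree reserves a constraint twice.*

*(b) No feasible $r$-tree both reserves and probes a constraint at the same level.*

*(c) Let $\tau$ be an $r$-tree with at most $2^h$ hubs that reserves no constraint twice. Suppose that for every $\ell$, no constraint probed by $\tau$ at level $\ell$ is reserved by $\tau$ at a level at most $\ell$. Then $\tau$ is feasible.*

**Proof:** An edge that reserves $i$ has $d_i$-length more than $B/2$, which gives (a). The two edges in (b) have total length $B+1$.

For (c), note that $\tau$ has at most $M_j$ probing edges at level $j$, and that $\sum_{j<\ell}M_ja_j=a_\ell-1$. If $i$ is reserved at level $\ell$, then it is probed only at levels $j<\ell$. So $d_i(\tau)\le(B-a_\ell+1)+(a_\ell-1)=B$. If $i$ is not reserved, then $d_i(\tau)\le a_{h+1}-1<B$. ■

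### 3.2 Fractional and integral solutions

The fractional solution comes from a random knockout tournament among the constraints. It also shows that every root path is feasible.

**Lemma 5** $LP\le 4N/k$.

**Proof:** Each block of depth at most $h$ chooses one of its halves by an independent fair coin. The *winner* of a singleton block is its element. The winner of a larger block is the winner of its chosen half, and its *loser* is the winner of the other half. Distinct blocks have distinct losers, and the loser of a block is uniformly distributed in that block.

We grow a random $r$-tree $\tau$ from the depot. At a vertex of depth less than $h$ with block $K$, take the two children indexed by the losers of the two halves of $K$. These children receive the two halves of $K$ as their blocks. By induction, each block of depth $\ell\le h$ is given to exactly one vertex of $\tau$. So $\tau$ has $2^h$ hubs, and at level $\ell$ it reserves the loser of each block of depth $\ell$ once.

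At each hub of $\tau$, add the path to every customer such that, for all $\ell$, no member of $R_\ell$ is reserved by $\tau$ at a level at most $\ell$. By Claim 4(c), $\tau$ is feasible.

Fix a hub $z$. It lies in $\tau$ if and only if $i_\ell$ is the loser of $H_\ell$ for every $\ell$. The blocks $H_\ell$ are disjoint, so this has probability $\prod_\ell 2^\ell/k=2^h/N$. Conditioning on this event fixes the coins of the blocks $K$ with $i_j\in K\subseteq H_j$ for some $j$. All other coins remain fair and independent.

Let $i\in K_{\ell-1}\setminus\{i_\ell\}$. If $i$ is reserved at a level at most $\ell$, then $i$ wins the block of depth $\ell+1$ containing it. This requires $h-\ell$ coins, one at each depth $\ell+1,\dots,h$, to choose the half that contains $i$. If $i$ lies in no $H_j$, none of these coins is fixed. Otherwise $i\in H_j$ for some $j\ge\ell$, and there are three cases.

- If $i=i_j$, then $j\ge\ell+1$ and $i$ does not win $H_j$. The event is impossible.
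- If $i\ne i_j$ lies in the same half of $H_j$ as $i_j$, then $i_j$ wins this half, whose depth is at least $\ell+1$. The event is again impossible.
- If $i$ lies in the other half, then $H_j$ is the only block containing $i$ whose coin is fixed.

In all cases the conditional probability is at most $2^{-(h-\ell-1)}=4\cdot2^\ell/k$. By (1) and the union bound, each customer of $z$ is added with conditional probability at least $1/2$.

So every leaf, and hence every vertex, lies in $\tau$ with probability at least $2^{h-1}/N=k/(4N)$. Scaling the distribution of $\tau$ by $4N/k$ gives a feasible solution to $(\mathcal{LP})$. ■

**Lemma 6** $OPT>N/16$.

**Proof:** Fix a cover by feasible $r$-trees. Each tree $\tau$ in the cover *pays* its hubs as follows.

- If $\tau$ has exactly one hub, it pays $2k$ to that hub.
- If $\tau$ has at least two hubs, let $y$ be their lowest common ancestor, and let $\ell(\tau)-1$ be the depth of $y$. Then $\tau$ pays $2^{\ell(\tau)}$ to each of its hubs.

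In the second case, the edges entering the hubs of $\tau$ reserve members of the block of $y$. These members are distinct by Claim 4(a), so $\tau$ has at most $k/2^{\ell(\tau)-1}$ hubs. Thus every tree pays at most $2k$ in total.

Suppose that some hub $z$ receives at most $k/8$. Then every tree $\tau$ containing $z$ has at least two hubs. So $\tau$ contains an edge that leaves the root path of $z$ at depth $\ell-1$, where $\ell=\ell(\tau)$. This edge reserves some constraint $i(\tau)\in K_{\ell-1}\setminus\{i_\ell\}$ at level $\ell$. Define
$$R_\ell=\{i(\tau): z\in\tau,\ \ell(\tau)=\ell\}.$$
The sum $\sum_\ell2^\ell|R_\ell|$ is at most the amount that $z$ receives. Hence $(R_1,\dots,R_h)$ is a customer of $z$. By Claim 4(b), no tree of the cover contains this customer, which is a contradiction.

So every hub receives more than $k/8$, and $2k\cdot OPT>Nk/8$. ■

Together, the two lemmas give the following.

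**Theorem 7** *For every power of two $k\ge4$, there is an instance of $k$-DVRP on a tree with $n\le2^{4k}$, $D\le2^{5k+1}$ and $OPT>\frac k{64}\cdot LP$.*

In particular, the $O(\log n)$ bound on the gap of a general set cover LP is attained on trees.

**Corollary 8** *Over tree instances with $k$ constraints and distance bound at most $D$, the supremum of $OPT/LP$ is $\Theta(\min\{k,\log(kD)\})$. For $0<\epsilon\le1/2$, over all tree instances with $k$ constraints, the supremum of $OPT_\epsilon/LP$ is $\Theta(\min\{k,\log(k/\epsilon)\})$.*

**Proof:** The upper bounds follow from Theorems 2 and 3. Both suprema are at least 1, and any instance can be padded with constraints that are identically zero.

Apply Theorem 7 with the largest power of two $k'$ such that $4\le k'\le k$ and $2^{5k'+1}\le D$. This gives a gap of $\Omega(\min\{k,\log D\})$. If no such $k'$ exists, that bound is trivial. Now require $2^{5k'+1}<1/\epsilon$ instead. Lengths are integers, so $OPT_\epsilon=OPT$ on this instance, and we obtain $\Omega(\min\{k,\log\frac1\epsilon\})$.

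It remains to prove a lower bound of $\Omega(\log k)$ in both settings. We use the usual encoding of graph coloring. Let $s=\lfloor\frac16\log k\rfloor\ge1$. Consider the graph on the $s$-subsets of a $3s$-element set, in which disjoint subsets are adjacent. It has at most $k$ edges. Its chromatic number is $s+2$ [14], and its fractional chromatic number is at most 3.

Form a star with one leaf per vertex of this graph. For each edge of the graph, create a constraint in which the two corresponding star edges have length 1. With $D=2$, the feasible sets of leaves are exactly the independent sets. This remains true with the bound $(1+\epsilon)D$. So both ratios are at least $(s+2)/3$. ■

## 4 Hardness of approximation

In Section 3, the constraints that a tour gives up when it branches were chosen at random. In this section they encode a value for a variable. The customers of a hub then check that the tours visiting it jointly satisfy a clause. Notation introduced in Section 3 is not carried over.

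### 4.1 The source problem

Let $G$ be a finite abelian group. A subgroup $C$ of $G^p$ is *balanced pairwise independent* if any two coordinates of a uniformly random element of $C$ are uniform on $G^2$. An instance of Max-$C$ has $p$ disjoint sets of variables, which take values in $G$. Each *clause* names one variable from each set, and requires the tuple of their values to lie in a given coset of $C$. The *value* of the instance is the largest fraction of clauses satisfied by an assignment.

**Theorem 9 (Chan [10])** *Let $p\ge3$, let $C$ be a proper balanced pairwise independent subgroup of $G^p$, and let $\eta>0$ be a sufficiently small constant. It is NP-hard to distinguish instances of Max-$C$ of value at least $1-\eta$ from those of value at most $|C|/|G|^p+\eta$.*

Clauses may be repeated, so weights on clauses can be removed with an arbitrarily small change in value. Fix a constant $h\ge16$, and set
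$$p=2h,\qquad m=3h,\qquad t=\lceil\log h\rceil,\qquad q_s=2^{\max\{0,s-t\}}\ \ (1\le s\le h),\qquad q=q_h .$$
Each $q_s$ divides the next, and
$$q\ge p,\qquad 2q^2\le2^p,\qquad \frac{2^s}{q_s}\le p,\qquad \sum_{s=1}^h\frac{q_s}{2^s}\le2. \tag{2}$$

We apply Theorem 9 to the additive group of $\mathbb F_q$ and $C=\{(\alpha+\beta\xi_j)_{j}:\alpha,\beta\in\mathbb F_q\}$, where the $\xi_j$ are $p$ distinct field elements. After this we rename the values as $\mathbb Z_q$. We index the sets of variables by $\mathbb Z_p$ and the $N$ clauses by $\mathbb Z_N$. Clause $e$ has variables $v_j(e)$ for $j\in\mathbb Z_p$, and a set $C_e\subseteq\mathbb Z_q^p$ of satisfying tuples. It is NP-hard to distinguish the following cases.

- **Yes:** the value is at least $1-2^{-h}/10$.
- **No:** the value is at most $2q^{2-p}$.

An *agent* is a pair $(j,u)\in\mathbb Z_p\times\mathbb Z_N$. It represents the variable $v_j(u)$.

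### 4.2 The reduction

**Trunk.** For $s=1,\dots,h$, define the abelian group
$$G_s=\mathbb Z_p\times\mathbb Z_{q_s}\times\mathbb Z_N\times G_1\times\dots\times G_{s-1},$$
and let $\Gamma=\prod_{s=1}^h|G_s|$. Elements of $G_s$ are called *tags*. The first two coordinates of a tag form its *channel*, and the remaining coordinates form its *name*. For each $s$, we identify the possible names with distinct integers in $\{0,\dots,\Gamma-1\}$.

The depot has *height* $h$. A vertex of height $s\ge1$ has one child of height $s-1$ for each pair $(c,\gamma)\in\{0,1\}\times G_s$. The edge to this child has height $s$, *bit* $c$ and tag $\gamma$. The *position* of this edge, and of the child, is the string of bits on the root path of the child.

The $2^h\Gamma$ vertices of height 0 are called *junctions*. A *fork* is a pair of edges from a vertex to two of its children, one with each bit. A fork is *above* a junction $x$ if one of its edges is on the root path of $x$. Its other edge is then called the *side edge*.

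Given an agent $(j,u)$, a value $a\in\mathbb Z_q$ and a vector $g\in G_1\times\dots\times G_h$, let
$$\mu_s=(j,\ a\bmod q_s,\ u,\ g_1,\dots,g_{s-1})\in G_s .$$
The *skeleton* $S(j,u,a,g)$ is the binary $r$-tree in which every vertex of height $s\ge1$ has the children $(0,g_s)$ and $(1,\mu_s-g_s)$. It has exactly one edge at each position. Including $g_1,\dots,g_{s-1}$ in $\mu_s$ ensures that a single fork determines the whole skeleton below it.

**Claim 10** *For every junction $x$, agent $(j,u)$ and value $a$, there is exactly one $g$ with $x\in S(j,u,a,g)$. Let $F_s(x,j,u,a)$ be the fork of height $s$ above $x$ in this skeleton. Then:*

*(a) $F_s(x,j,u,a)$ depends on $a$ only through $a\bmod q_s$.*

*(b) A fork of height $s$ equals $F_s(x,j,u,a)$ for at most $pq$ quadruples $(x,j,u,a)$.*

*(c) The trunk has at most $2p\,2^hN\Gamma$ forks.*

**Proof:** Let $(c_s,\gamma_s)$ be the bit and tag at height $s$ on the root path of $x$. The skeleton contains $x$ if and only if $g_s=\gamma_s$ whenever $c_s=0$, and $g_s=\mu_s-\gamma_s$ whenever $c_s=1$. These equations determine $g_1,g_2,\dots,g_h$ in turn. The elements $\mu_1,\dots,\mu_s$ and $g_1,\dots,g_s$ depend on $a$ only through $a\bmod q_s$. This proves uniqueness and (a).

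For (b), the two tags of the fork determine $g_s$ and $\mu_s$. Hence they determine $j$, $u$, $a\bmod q_s$ and $g_1,\dots,g_{s-1}$. So the part of the skeleton below the fork is determined. There remain $2^s$ choices for $x$ and $q/q_s$ choices for $a$, and we apply (2).

For (c), the number of forks of height $s$ is
$$2^{h-s}\Big(\prod_{i>s}|G_i|\Big)|G_s|^2=2^{h-s}\,p\,q_s\,N\,\Gamma .$$
Summing over $s$ and using (2) gives the bound. ■

By (a), we may write $F_s(x,j,u,b)$ for $b\in\mathbb Z_{q_s}$.

**Hubs.** At each junction we perform $hN$ *trials*. All $H=hN2^h\Gamma$ trials are independent. A trial picks a uniformly random clause $e$. Then, independently for each $j$, it picks $u_j$ uniformly from $\{u:v_j(u)=v_j(e)\}$. We say that the trial *uses* the agents $(j,u_j)$. Note that each $u_j$ is uniform on $\mathbb Z_N$.

A trial is discarded if one of its agents is used by more than $m$ trials at the same junction. Each remaining trial becomes a child of its junction, called a *hub*.

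**Customers.** Consider a family $R$ of sets $R_{s,j}\subseteq\mathbb Z_{q_s}$, for $1\le s\le h$ and $j\in\mathbb Z_p$. It *rejects* the pair $(j,a)$ if $a\bmod q_s\in R_{s,j}$ for some $s$. It is a *customer* of a hub with clause $e$ if every tuple $(a_j)_j\in C_e$ has an index $j$ for which $(j,a_j)$ is not rejected. Each hub has one leaf child for each of its customers. There are at most $2^{hpq}$ of them.

**Lengths.** Let $W=2^h\,m\,2^{hpq}+1$, $B=mW^{\Gamma+2}$ and $D=2B$. There are three kinds of constraints. Lengths that are not mentioned are zero.

1. For each position, there is a constraint in which every trunk edge at that position has length $B$.

2. For each position of a junction, there is a constraint in which every edge from a junction at that position to a hub has length $B/m$.

3. For each position $\pi$ of an edge of height $s$, and each channel $\kappa\in\mathbb Z_p\times\mathbb Z_{q_s}$, there is a *pair* of constraints $(\pi,\kappa)$.

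   (a) A trunk edge with position $\pi$, channel $\kappa$ and name $\nu$ has lengths $(B+1-W^{\nu+1},\ B+1-W^{\Gamma-\nu+1})$ in this pair.

   (b) Let $R$ be a customer of a hub at junction $x$ that uses the agents $(j,u_j)$. For each $s$, $j$ and $b\in\mathbb Z_{q_s}$, let $\pi$, $\kappa$ and $\nu$ be the position, channel and name of the side edge of $F_s(x,j,u_j,b)$. In the pair $(\pi,\kappa)$, the edge to $R$ has lengths
   $$(W^\nu,\ W^{\Gamma-\nu})\ \text{ if } b\notin R_{s,j},\qquad (W^{\Gamma+1},\ W^{\Gamma+1})\ \text{ if } b\in R_{s,j}.$$

In 3(b), the position $\pi$ depends only on $x$ and $s$. The channel $\kappa$ equals $(j,b)$ minus the channel at height $s$ on the root path of $x$. So $(j,b)\mapsto\kappa$ is a bijection, and the lengths are well defined.

By (2), the number of constraints is at most
$$2^{h+1}+2^h+\sum_{s=1}^h2^{h-s+1}\cdot2pq_s\le(3+8p)2^h\le17h2^h .$$
By induction $|G_s|\le(pqN)^{2^{s-1}}$, so $\Gamma\le(pqN)^{2^h}$. All lengths have $O(\Gamma\log W)$ bits. Thus the reduction runs in polynomial time for fixed $h$.

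**Claim 11** *Let $R$ be a customer of a hub at junction $x$ that uses the agents $(j,u_j)$. Suppose that a feasible $r$-tree contains $R$ and a fork $F$ of height $s$ above $x$. Then $F=F_s(x,j,u_j,b)$ for some $j$ and some $b\notin R_{s,j}$.*

**Proof:** Let the side edge of $F$ have position $\pi$, channel $\kappa$ and name $\nu'$. In the pair $(\pi,\kappa)$, it leaves the budgets $W^{\nu'+1}-1$ and $W^{\Gamma-\nu'+1}-1$. Let $(j,b)$ correspond to $\kappa$, and let $\nu$ be the name of the side edge of $F_s(x,j,u_j,b)$.

The edge to $R$ must fit in both budgets. This forces $b\notin R_{s,j}$, and then $\nu\le\nu'$ and $\Gamma-\nu\le\Gamma-\nu'$. So the two side edges have the same channel and the same name, and the two forks coincide. ■

### 4.3 Completeness and soundness

**Lemma 12** *In the Yes case, $OPT\le3hN\Gamma$ with probability at least $0.9$.*

**Proof:** Let $\phi$ be an optimal assignment. For each agent $(j,u)$ and each $g$, let $a=\phi(v_j(u))$ and form an $r$-tree from the following parts:

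- the skeleton $S(j,u,a,g)$;
- all hubs at its junctions that use $(j,u)$;
- all customers of these hubs that do not reject $(j,a)$.

This tree has one trunk edge per position and at most $m$ hubs per junction. So it satisfies the constraints of the first two kinds, and it has at most $W-1$ customers.

Consider a pair $(\pi,\kappa)$, and let $f$ be the skeleton edge at position $\pi$. If the channel of $f$ is not $\kappa$, then only customers contribute to the pair. Their total is at most $(W-1)W^{\Gamma+1}\le B$ in each constraint.

Now let $f$ have channel $\kappa$, name $\nu$ and height $s$. A customer that contributes to the pair lies below the sibling of $f$ in the skeleton. If $x$ is its junction, then $f$ is the side edge of $F_s(x,j,u,a)$. The customer does not reject $(j,a)$, so its lengths are $(W^\nu,W^{\Gamma-\nu})$. The total in the first constraint is at most $B+1-W^{\nu+1}+(W-1)W^\nu\le B$, and the second constraint is symmetric. Hence the tree is feasible.

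These $pN\Gamma$ trees cover the trunk and all hubs, by Claim 10. Suppose that $\phi$ satisfies the clause $e$ of a hub. Each customer of this hub fails to reject $(j,\phi(v_j(e)))$ for some $j$. Since $v_j(u_j)=v_j(e)$, it is covered by a tree of the agent $(j,u_j)$.

For every other hub, we use one more tree, consisting of its root path and all its customers. This tree is feasible, because its customers contribute only to pairs whose positions are off the path. The expected number of such hubs is at most $2^{-h}H/10=hN\Gamma/10$. By Markov's inequality there are at most $hN\Gamma$ of them with probability at least $0.9$. As $p=2h$, the lemma follows. ■

**Lemma 13** *In the No case, $OPT\ge2^hN\Gamma/96$ with probability at least $0.8$.*

**Proof:** We first establish two properties of the random trials.

*Few trials are discarded.* Fix a trial and one of its agents. Let $Y$ be the number of other trials at the same junction that use this agent. Then $\mathbb E[2^Y]\le(1+1/N)^{hN}\le3^h$, and so $\Pr[Y\ge m]\le(3/8)^h$. The trial is therefore discarded with probability at most $2h(3/8)^h\le1/20$. By Markov's inequality, there are at least $H/2$ hubs with probability at least $0.9$.

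*Few trials are satisfied by short lists.* For a set $\mathcal F$ of forks, define the lists
$$L(x,j,u)=\{a\in\mathbb Z_q: F_s(x,j,u,a)\in\mathcal F\text{ for some }s\}.$$
A trial $(e,(u_j)_j)$ at junction $x$ is *crowded* for $\mathcal F$ if $\sum_j|L(x,j,u_j)|>pq/8$. It is *lucky* for $\mathcal F$ if it is not crowded and $\prod_jL(x,j,u_j)$ contains a tuple of $C_e$.

Fix $\mathcal F$ and $x$, and consider the following random assignment. Each variable $v$ of the $j$-th set independently picks a uniformly random $u$ with $v_j(u)=v$. It then takes a uniformly random value from $L(x,j,u)$, or any value if this list is empty.

A uniformly random clause, together with the indices picked by its variables, has the same distribution as a trial. If this trial is lucky, then the product of its list sizes is at most $(q/8)^p$ by the AM-GM inequality. So the clause is then satisfied with conditional probability at least $(8/q)^p$. Since the value of the instance is at most $2q^{2-p}$, we get from (2) that
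$$\Pr[\text{a trial at $x$ is lucky for }\mathcal F]\le2q^2\,8^{-p}\le4^{-p}.$$

The trials are independent. So the probability that at least $H/4$ of them are lucky for $\mathcal F$ is at most $2^H4^{-pH/4}=2^{(1-h)H}$. The trunk does not depend on the trials, and it has at most $4H$ forks by Claim 10(c). We take a union bound over all sets $\mathcal F$. Except with probability $2^{(5-h)H}\le0.1$, every $\mathcal F$ has fewer than $H/4$ lucky trials.

Now assume that both properties hold, and fix any cover by feasible $r$-trees. Let $n_1$ of its trees have exactly one junction, and let $n_2$ have at least two. By the constraints of the second kind, the former trees contain at most $mn_1$ hubs in all.

In each of the latter trees, consider the lowest common ancestor of its junctions. By the constraints of the first kind, the tree has exactly two edges from this vertex to its children, one with each bit. We call them the *top fork* of the tree. The top fork is above every junction of the tree. Let $\mathcal F$ be the set of all top forks.

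By Claim 10(b), $\sum_{x,j,u}|L(x,j,u)|\le pq\,n_2$. Each agent is used by at most $m$ hubs at each junction. So at most $8mn_2$ hubs are crowded for $\mathcal F$.

Consider a hub at a junction $x$ that is neither crowded nor lucky. Define
$$R_{s,j}=\{b\in\mathbb Z_{q_s}:F_s(x,j,u_j,b)\in\mathcal F\}.$$
This family rejects $(j,a)$ exactly when $a\in L(x,j,u_j)$. No satisfying tuple lies in the product of these lists, so $R$ is a customer of the hub. By Claim 11, no feasible tree contains both $R$ and a fork of $\mathcal F$ above $x$. Hence $R$, and with it the hub, lies in a tree with only one junction.

Counting the hubs now gives $H/2\le H/4+8mn_2+mn_1$. Therefore $n_1+n_2\ge H/(32m)=2^hN\Gamma/96$. ■

The bounds in Lemmas 12 and 13 differ by a factor of $2^h/(288h)$. An algorithm with a smaller ratio would distinguish the two cases with probability at least $0.8$. Given a large $k$, choose the largest $h$ with $17h2^h\le k$, and pad the instance with zero constraints. Then $2^h/h=\Omega(k/\log^2k)$, and we have proved the following.

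**Theorem 14** *There are absolute constants $c>0$ and $k_0$ with the following property. For every fixed $k\ge k_0$, the problem $k$-DVRP on trees, with lengths given in binary, has no polynomial time $(ck/\log^2k)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Both bounds are proportional to $N\Gamma$, which can be made arbitrarily large by repeating clauses. So the theorem also holds when the algorithm is allowed an additive error that depends only on $k$.

## 5 Extensions

### 5.1 Several capacity constraints

Consider a tree with one distance constraint, in which each vertex has an unsplittable demand in $[0,1]^k$. Each vehicle has capacity 1 in every coordinate. A column of the LP is now a tour together with a set of vertices on it that one vehicle can serve. We combine the sampling of [3] with the proof of Theorem 11 in [1], and find that the behavior of Theorem 7 does not occur here.

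**Theorem 15** *On trees with one distance constraint and $k$ capacity constraints, $OPT\le(22+\ln 2k)\cdot LP$.*

**Proof:** Let the *size* of a vertex be the largest coordinate of its demand. The total size is at most $k\cdot LP$. Pick each column $\tau$ independently with probability $\min\{1,x_\tau\ln2k\}$, where $x$ is an optimal fractional solution. The expected total size of the unserved vertices is at most $LP/2$.

By Theorem 2, at most $21\,LP$ tours cover the tree when capacities are ignored. Assign each unserved vertex to one of these tours that visits it. Group the vertices of each tour into bundles of size at most 1, so that all but at most one bundle have size above $1/2$. Use one copy of the tour per bundle. The expected number of tours is at most $LP\cdot\ln 2k+21\,LP+LP$. ■

### 5.2 Positive lengths

Our constructions use many zero lengths, but these can be avoided. Replace every length $d_i(e)$ by $n\,d_i(e)+1$, and replace $B$ by $nB+n-1$. An $r$-tree has at most $n-1$ edges, so the feasible $r$-trees do not change. Hence Theorem 7 (with $D=2^{O(k)}$) and Theorem 14 also hold when all lengths are positive.

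**Remark: Open questions.** A factor of $O(\log^2k)$ remains between Theorems 2 and 14. We also do not know whether a nearly linear hardness holds for fixed $k$ when $D$ is polynomial in $n$.
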